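# Nonlinear Markov Lemma: Characterizing the Rate of a Test Channel for Uncertain-Distribution Sources with Sublinear Expectation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the rate at which a deterministic source code can act as a test channel under sublinear expectation. The alphabets are finite, each source letter has a hidden companion produced by a known channel, and the pairs are IID in Peng's sense. The code must obey the Markov lemma with respect to the hidden letters in the worst case. The optimal rate is the larger of two single-letter quantities. One is the nonlinear mutual information. The other is a functional representation rate on the letters of upper probability one, and it can matter only if there are at least two such letters. For a completely uncertain bit with a noisy companion, a binary symmetric test channel of crossover $\delta\le 1/2$ costs $1-2\delta$ bits instead of $1-h_2(\delta)$. We also find the strong-noise limit of the remote distortion-rate function, under a nondegeneracy condition on the distortion. For the completely uncertain bit with binary symmetric noise and Hamming distortion, we prove that this function strictly exceeds its arbitrarily varying counterpart at all rates between zero and one bit, and we compute its weak-noise expansion to second order.

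## I. Introduction

### A. Motivation

A lossy source code is designed to behave like a test channel from the source $X$ to the reproduction $U$. Classically, a deterministic code does so at rate $I(X;U)$, even in relation to variables that the encoder never sees. If $Y$ is a noisy version of $X$, the joint type of the three blocks is close to a Markov chain $Y-X-U$. This is the Markov lemma [4], a basic tool of remote and multiterminal source coding.

Lang, Yang, Zhang and Ma [1] model sources by sequences that are IID under a sublinear expectation. They build a rate-distortion function from a single test channel, whose cost they measure by a nonlinear mutual information. They also argue that their models differ in kind from compound and arbitrarily varying models. This suggests a question. *At what rate can a deterministic code act as a test channel when the pairs $(X_i,Y_i)$ are IID under a sublinear expectation? Is that rate the nonlinear mutual information?*

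The difficulty is that independence under sublinear expectation has a direction. The distribution of a later source letter may respond to earlier hidden letters. A block code lets later source letters affect earlier reproductions. Thus $U_i$ can become correlated with noise in $Y_i$ that the encoder has not observed.

### B. Related Work in Information Theory

The source coding results of [1], [2] are achievability statements without hidden variables. In several nearby worst-case problems, adapting to the past gives nature no first-order advantage. Berger [6] proved this for lossy coding of a fully observed source, and Brandão, Harrow, Lee and Peres [8] proved it for hypothesis testing. A larger rate can be needed when the switcher sees source realizations in advance [7], which our model does not allow. Adaptive adversaries also appear in Li's game-theoretic framework [9].

For a known distribution, imitating a test channel at the level of types is the empirical coordination problem of Cuff, Permuter and Cover [5]. Remote source coding then reduces to ordinary source coding with an averaged distortion [10]. Budkuley et al. [11] bound the remote rate-distortion function when an adversary controls the observation channel, using codes with randomization.

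Two known quantities enter our answer: the excess functional information of Li and El Gamal [12], and the causal distortion-rate function of Neuhoff and Gilbert [13]. They arose in one-shot and causal coding. Here they govern block codes with unlimited delay.

Our converse couples the noise to a posterior, in the spirit of posterior matching [14]. Its entropy identity is a form of the conservation law for directed information [15]; see also the information constraint in [16]. The achievability proof uses Ahlswede's reduction of randomness [17] and the idea of sampling with a weak random source [18].

### C. Novel Contributions

All results concern finite alphabets, deterministic codes and a known hidden channel.

1. We find the exact rate of the Markov lemma for every source family, every hidden channel and every feasible closed convex set of target laws (Theorem 1).
2. For separating distortion measures (Definition 4), we find the strong-noise limit of the remote distortion-rate function. We also give a condition under which it exceeds the classical function at every positive noise level (Theorem 2).
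3. For a completely uncertain bit with binary symmetric noise and Hamming distortion, we prove matching bounds through the second order in the crossover probability (Theorem 3).

### D. Organization

Section II recalls the notions we need, and Section III sets up the coding problem. Section IV states the results, Section V gives examples, and Section VI concludes. Appendix A explains the mechanism on three letters. Appendices B–E contain the proofs.

## II. Basic Notions of Nonlinear Expectation Theory

The alphabets $\mathcal X,\mathcal Y,\mathcal U$ are finite, logarithms are natural, and $h$ is the binary entropy. We write $\Delta(\mathcal A)$ for the distributions on $\mathcal A$. An input law $p$ and a channel $Q$ have joint law $pQ$ and mutual information $I(p,Q)$.

A sublinear expectation $\mathbb E$ is a monotone, constant-preserving, subadditive and positively homogeneous functional [3]. Its upper probability is $V(A)=\mathbb E[\mathbf 1_A]$. A variable $\zeta'$ is *independent* of $\zeta$ if
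$$\mathbb E[\phi(\zeta,\zeta')]=\mathbb E\big[\mathbb E[\phi(z,\zeta')]_{z=\zeta}\big]\quad\text{for all }\phi .$$
A sequence is *IID* if its terms are identically distributed and each is independent of its predecessors.

Fix a family $\{p_\theta\}_{\theta\in\Theta}\subset\Delta(\mathcal X)$ with closed convex hull $\mathcal P$, and a channel $W$ from $\mathcal X$ to $\mathcal Y$. We assume that the **pairs** $(X_i,Y_i)$ are IID, with
$$\mathbb E[\phi(X_1,Y_1)]=\sup_{\theta\in\Theta}\sum_{x,y}p_\theta(x)W(y|x)\phi(x,y).$$

**Definition 1.** A law of $(X^n,Y^n)$ is *admissible* if, given any past $(X^{i-1},Y^{i-1})$, the pair $(X_i,Y_i)$ has law $p_iW$ for some $p_i\in\mathcal P$, which may depend on that past. It is *oblivious* if, in addition, $Y^n$ has conditional law $\prod_iW(\cdot|X_i)$ given $X^n$.

Independence evaluates $\mathbb E$ backward from the last pair, with one maximization for each history. This is the dynamic programming recursion for admissible laws, so
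$$\mathbb E[\phi(X^n,Y^n)]=\max_{P\text{ admissible}}E_P[\phi(X^n,Y^n)].\tag{1}$$
Compound and arbitrarily varying sources followed by $W$ give oblivious laws.

## III. Establishment of the Coding Model

As in [1], encoders and decoders are deterministic. Their composition is a *code* $F:\mathcal X^n\to\mathcal U^n$, with rate $R(F)=\frac1n\log|F(\mathcal X^n)|$. Put $U^n=F(X^n)$, and let $\tau$ be the joint type of $(X^n,Y^n,U^n)$.

A *target* is a closed convex set $\mathcal K\subset\Delta(\mathcal X\times\mathcal U)$ such that every $p\in\mathcal P$ is the first marginal of a member of $\mathcal K$. A single test channel $Q$ gives the target $\mathcal K_Q=\{pQ:p\in\Delta(\mathcal X)\}$. A feasible distortion constraint gives another. For $\mu\in\mathcal K$, let $\mu W$ denote the Markov law $\mu(x,u)W(y|x)$.

**Definition 2.** The *defect* of a code is
$$\operatorname{def}(F)=\mathbb E\Big[\min_{\mu\in\mathcal K}\|\tau-\mu W\|_1\Big].$$
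The rate $R^*(\mathcal K)$ is the infimum of $\limsup_nR(F_n)$ over sequences of length-$n$ codes with $\operatorname{def}(F_n)\to0$.

**Definition 3.** A letter $x$ is *forceable* if $V(X_1=x)=1$. It is *noisy* if $W(\cdot|x)$ is not a point mass. A test channel $Q$ is *rigid* if $Q(\cdot|x)$ is a point mass for every noisy $x$.

Let $\mathcal X_0$ be the set of forceable letters. Since $\mathcal P$ is closed and convex, $\Delta(\mathcal X_0)\subset\mathcal P$. We call the source *completely uncertain* if $\mathcal X_0=\mathcal X$. This is the finite analogue of Peng's maximal distribution. Define
$$I_{\mathcal K}(p)=\min\{I(p,Q):pQ\in\mathcal K\},$$
$$J_{\mathcal K}(p)=\min\Big\{\sum_g\nu_gI(p,Q_g):\ Q_g\text{ rigid},\ \sum_g\nu_g\,pQ_g\in\mathcal K\Big\},$$
where $\nu$ is a probability vector.

Every channel is a mixture of deterministic maps, so the second problem is feasible. By compactness and Carathéodory's theorem, its minimum is attained with at most $|\mathcal X||\mathcal U|+1$ terms. Convexity gives $I_{\mathcal K}\le J_{\mathcal K}$. When all letters are noisy, $J_{\mathcal K}(p)$ is a linear program over mixtures of maps $\mathcal X\to\mathcal U$.

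## IV. Main Results

### A. The Markov Lemma in Nonlinear Information Theory

**Theorem 1.** For every family $\{p_\theta\}$, channel $W$ and target $\mathcal K$,
$$R^*(\mathcal K)=\max\Big\{\sup_{p\in\mathcal P}I_{\mathcal K}(p),\ \sup_{p\in\Delta(\mathcal X_0)}J_{\mathcal K}(p)\Big\},\tag{2}$$
and some sequence of codes attains this rate. The second term is omitted if $\mathcal X_0$ is empty. If the maximum in (1) is restricted to oblivious laws, the optimal rate is the first term alone.

*Proof:* See Appendix C. ∎

**Remark 1.** For $\mathcal K_Q$, the first term is the nonlinear mutual information $\overline I[\mathcal P;Q]$ of [1], evaluated on the convex hull. If $|\mathcal X_0|\le1$, the second term contributes nothing, so $\overline I[\mathcal P;Q]$ is the exact rate.

**Remark 2.** If all letters are noisy, $J_{\mathcal K_Q}(p)$ is the minimum of $H(U|G)$ over variables $G$ independent of $X$ such that $U$ is a function of $(X,G)$. For such variables, $H(U|G)=I(X;U)+I(X;G|U)$. Hence $J_{\mathcal K_Q}(p)-I(p,Q)$ is the excess functional information of [12].

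### B. Remote Source Coding with Distortion

A distortion measure that involves the hidden letter is the sum of its conditional mean $d(x,u)$ and a fluctuation $\xi(x,y,u)$.

**Definition 4.** A function $\xi$ is *centered* if $\sum_yW(y|x)\xi(x,y,u)=0$ for all $x,u$. It is *separating* if, for every noisy $x$ and all $u\ne u'$, the functions $\xi(x,\cdot,u)$ and $\xi(x,\cdot,u')$ differ somewhere on the support of $W(\cdot|x)$.

For $\sigma>0$ and $R\ge0$, the distortion-rate function under the maximum expected distortion criterion is
$$D_\sigma(R)=\inf\ \limsup_n\ \mathbb E\Big[\frac1n\sum_{i=1}^n\big(d(X_i,U_i)+\sigma\xi(X_i,Y_i,U_i)\big)\Big],$$
where the infimum is over code sequences with $\limsup_nR(F_n)\le R$. Define
$$D^{\rm sh}_p(R)=\min\{E_{pQ}d:\ I(p,Q)\le R\},$$
$$D^{\rm rig}_p(R)=\min\Big\{\sum_g\nu_gE_{pQ_g}d:\ Q_g\text{ rigid},\ \sum_g\nu_gI(p,Q_g)\le R\Big\}.$$
The first is Shannon's function. When all letters are noisy, the second is the causal function of [13], which describes time-shared scalar quantizers followed by entropy coding. Put
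$$D_0(R)=\sup_{p\in\mathcal P}D^{\rm sh}_p(R),\qquad D_\infty(R)=\max\Big\{D_0(R),\sup_{p\in\Delta(\mathcal X_0)}D^{\rm rig}_p(R)\Big\}.$$

**Theorem 2.** Let $\xi$ be centered and separating.

1. For every $\sigma>0$, we have $D_0(R)\le D_\sigma(R)\le D_\infty(R)$. Against oblivious laws, the optimum is $D_0(R)$ for every $\sigma$.
2. As $\sigma\to\infty$, $D_\sigma(R)\to D_\infty(R)$.
3. If $p\in\Delta(\mathcal X_0)$ and $D^{\rm rig}_p(R)>D^{\rm sh}_p(R)$, then $D_\sigma(R)>D^{\rm sh}_p(R)$ for every $\sigma>0$. In particular, $D_\sigma(R)>D_0(R)$ if such a $p$ attains $D_0(R)$.

*Proof:* See Appendix D. ∎

### C. The Completely Uncertain Binary Source

Let $X$ be a completely uncertain bit, and let $W$ be binary symmetric with crossover $q\in(0,\frac12)$. Let $D(R,q)$ be the distortion-rate function for $\mathcal U=\{0,1\}$ and distortion $\mathbf 1\{y\ne u\}$. Fix $\delta\in(0,\frac12)$ and put $R=\log2-h(\delta)$. The optimum against oblivious laws is then $\delta+q-2\delta q$.

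**Theorem 3.** For all such $\delta$ and $q$, we have $D(R,q)>\delta+q-2\delta q$. For fixed $\delta$, as $q\to0$,
$$D(R,q)=\delta+q-\Big(\frac{2\delta}{R}\log\frac1{1-\delta}\Big)q^2+o(q^2).\tag{3}$$

*Proof:* See Appendix E. ∎

**Remark 3.** Classically, coding errors and channel errors cancel on a fraction $\delta q$ of the positions. By (3), under sublinear expectation the best code gains only order $q^2$ from such cancellation.

## V. Application Examples

### A. Bernoulli Type Uncertain-Distribution Sources

Let $\Pr(X=1)$ range over $[a,b]$, let both letters be noisy, and fix $Q$. If $[a,b]\ne[0,1]$, Remark 1 gives $R^*(\mathcal K_Q)=\overline I[\mathcal P;Q]$.

Now let $[a,b]=[0,1]$. For a nondegenerate $p$, a mixture of maps $g$ representing $Q$ is a coupling of its two rows. A map costs $H(p)$ if $g(0)\ne g(1)$, and nothing otherwise. The maximal coupling is therefore optimal, and
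$$R^*(\mathcal K_Q)=\tfrac12\|Q(\cdot|0)-Q(\cdot|1)\|_1\ \text{ bits}.$$
For a binary symmetric test channel, the rates in bits are as follows.

| Crossover $\delta$ | $\overline I[\mathcal P;Q]$ | $R^*(\mathcal K_Q)$ |
|---|---|---|
| 0.11 | 0.500 | 0.78 |
| 0.25 | 0.189 | 0.50 |
| 0.45 | 0.007 | 0.10 |

The ratio of the two rates is unbounded as $\delta\to\frac12$.

The jump at $[0,1]$ also affects nearby families at finite length. Moving each $p_i$ to the nearest point of $[\eta,1-\eta]$ changes an admissible law by at most $n\eta$ in total variation. Hence the larger rate remains necessary for the families $[\eta_n,1-\eta_n]$ when $n\eta_n\to0$.

### B. Uncertain Mean with Additive Noise

Let $\mathcal X,\mathcal U\subset\mathbb R$. Suppose we want to reproduce $X+\sigma Z$ in mean square, where the noise $Z$ has a known finite-valued law with mean zero and variance one. Take $Z$ as the hidden letter, with $d=(x-u)^2$ and $\xi=2z(x-u)$. This $\xi$ is centered and separating, and the optimal error is $\sigma^2+D_\sigma(R)$.

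Classically, the noise only adds $\sigma^2$. For a completely uncertain $X$, Theorem 2 shows that the entire advantage of vector quantization over entropy-coded scalar quantization disappears as $\sigma\to\infty$.

## VI. Conclusion

The nonlinear mutual information is the exact rate of a test channel when at most one letter is forceable. In general, the rate is given by (2). Its second term separates IID pairs under sublinear expectation from arbitrarily varying sources, at first order and under a worst-case criterion. We have not determined $D_\sigma(R)$ at intermediate noise levels, and we have not treated an uncertain hidden channel.

## Appendix A: Why the Markov Lemma Fails—An Intuitive Explanation

In the setting of Theorem 3, take $n=3$ and reproduce each letter by the majority of the block. An oblivious source causes distortion at most $\frac13+q-\frac23q$.

An admissible source can begin with $X_1=0$ and $X_2=1$. Its choice of $X_3$ then decides which of the first two positions carries the coding error. Having seen $Y_1$ and $Y_2$, it picks a position without a channel error whenever there is one. The distortion becomes $\frac13+q-\frac23q^2$. Appendix B extends this attack to all codes.

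## Appendix B: Two Lemmas on Adaptive Couplings

Let $T$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Write
$$(X,Y,U)=(X_T,Y_T,U_T),\qquad G_i=(X^{i-1},Y^{i-1}),\qquad G=(T,G_T).$$
Let $\pi$ be the conditional law of $(X,U)$ given $G$. It is a random element of $\Delta(\mathcal X\times\mathcal U)$.

**Lemma 1.** Fix a code $F$ and $p\in\Delta(\mathcal X_0)$. For every $x\in\mathcal X$ and $r\in\Delta(\mathcal U)$, let $\Gamma_{x,r}$ be a coupling of $W(\cdot|x)$ and $r$. There is an admissible law with $X^n\sim p^n$ such that, given $(X,G)$, the pair $(Y,U)$ has law $\Gamma_{X,\pi(\cdot|X)}$, and
$$I(X;G)=I(Y;U|X,G),\qquad I(X;U,G)\le R(F).\tag{4}$$

*Proof.* Draw $X^n\sim p^n$ and put $U^n=F(X^n)$. Once $Y^{i-1}$ has been constructed, let $r_i$ be the conditional law of $U_i$ given $(X_i,G_i)$. Given $(X^n,Y^{i-1})$, draw $Y_i$ from $\Gamma_{X_i,r_i}(\cdot\,|U_i)$.

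Given $(X_i,G_i)$, the pair $(Y_i,U_i)$ has law $\Gamma_{X_i,r_i}$, so $Y_i$ has law $W(\cdot|X_i)$. The law of $X_i$ given $G_i$ lies in $\Delta(\mathcal X_0)\subset\mathcal P$. The joint law is therefore admissible.

Expanding $H(X^n,Y^n)$ in the order of construction and in the order of time gives
$$nH(p)+\sum_iH(Y_i|X_i,U_i,G_i)=\sum_iH(X_i|G_i)+\sum_iH(Y_i|X_i,G_i).$$
Thus $\sum_iI(X_i;G_i)=\sum_iI(Y_i;U_i|X_i,G_i)$. Using this identity,
$$\begin{aligned}nR(F)\ge H(U^n)&=\sum_iI(X_i,Y_i;U^n|G_i)\\&\ge\sum_i\big[I(X_i;U_i|G_i)+I(Y_i;U_i|X_i,G_i)\big]=\sum_iI(X_i;U_i,G_i).\end{aligned}$$
Since $X$ is independent of $T$, division by $n$ gives (4). ∎

**Lemma 2.** Fix $p\in\Delta(\mathcal X_0)$ and a centered, separating $\xi$. The couplings in Lemma 1 can be chosen so that the following hold.

1. For every code, $\varepsilon(F):=E\,\xi(X,Y,U)\ge0$.
2. Suppose that $\limsup_jR(F_j)\le R$ and $\varepsilon(F_j)\to0$. Then every limit point of the laws of $(X,U)$ has the form $\sum_g\nu_g\,pQ_g$, with $Q_g$ rigid and $\sum_g\nu_gI(p,Q_g)\le R$.

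*Proof.* After rescaling, assume $|\xi|\le\frac12$. Put
$$\xi_r(x,y,u)=\xi(x,y,u)-\sum_{u'}r(u')\xi(x,y,u'),\qquad \Gamma_{x,r}(y,u)=W(y|x)r(u)\big(1+\xi_r(x,y,u)\big).$$
We have $|\xi_r|\le1$, and $\xi_r$ has mean zero in $y$ and in $u$ separately. So $\Gamma_{x,r}$ is a coupling. Under it, both $\xi$ and $\xi_r$ have mean
$$v(x,r)=\sum_{y,u}W(y|x)r(u)\xi_r^2=\frac12\sum_{y,u,u'}W(y|x)r(u)r(u')\big(\xi(x,y,u)-\xi(x,y,u')\big)^2 .$$
Hence $\varepsilon(F)=E\,v(X,\pi(\cdot|X))\ge0$.

The mutual information of $\Gamma_{x,r}$ is the mean of $\log(1+\xi_r)$, which is at most $v(x,r)$. By (4),
$$E\,D(\pi_X\|p)\le\varepsilon(F),\qquad E\,I_\pi(X;U)\le R(F).$$
Since $\xi$ is separating, the formula for $v$ also gives a constant $c$, independent of $F$, with
$$E\sum_{x\text{ noisy}}\ \sum_{u\ne u'}\pi(x,u)\pi(x,u')\le c\,\varepsilon(F).$$

These three integrands are continuous on $\Delta(\operatorname{supp}p\times\mathcal U)$. Pass to a subsequence along which $E\pi$ tends to the given limit point and the law of $\pi$ converges weakly. Under the limiting law, $\pi=pQ$ with $Q$ rigid almost surely, and $E\,I_\pi(X;U)\le R$. The pair $(E\pi,E\,I_\pi(X;U))$ therefore lies in the convex hull of the compact set $\{(pQ,I(p,Q)):Q\text{ rigid}\}$. ∎

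## Appendix C: Proof of Theorem 1

**Converse.** Suppose that $\limsup R(F_n)\le R$ and $\operatorname{def}(F_n)\to0$. Under any admissible law, the law of $(X,Y,U)$ is $E\tau$. By convexity, it is within $\operatorname{def}(F_n)$ of some $\mu W$ with $\mu\in\mathcal K$. In particular, all limit points of the laws of $(X,U)$ belong to $\mathcal K$.

For $p\in\mathcal P$, use the oblivious law $(pW)^n$. The usual single-letter bound gives $I(X;U)\le R(F_n)$, so $R\ge I_{\mathcal K}(p)$.

For $p\in\Delta(\mathcal X_0)$, choose an injection $b:\mathcal U\to[0,1]$ and letters $y_x$ with $W(y_x|x)>0$. The function
$$\xi(x,y,u)=b(u)\big(\mathbf 1\{y=y_x\}-W(y_x|x)\big)$$
is centered and separating. It is bounded by one and has mean zero under every $\mu W$, so $\varepsilon(F_n)\le\operatorname{def}(F_n)\to0$. Lemma 2 gives $R\ge J_{\mathcal K}(p)$.

**Achievability.** Let $R$ be the right side of (2). All estimates below are uniform over admissible laws and over subblocks of length $k\le n$. We use three standard facts about types [19].

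- *Covering.* For a joint type $\mu$ of length $k$, there is a set of $e^{kI_\mu+O(\log n)}$ words such that every $x^k$ of type $\mu_X$ has joint type $\mu$ with one of them.
- *Rounding.* A type followed by a channel can be rounded to a joint type with the same first marginal. Each count changes by less than one, and zero counts stay zero.
- *Continuity.* Changing the counts by $o(n)$ changes $kI_\mu$ by $o(n)$, because $kI_\mu$ is a continuous, homogeneous function of the counts.

*Step 1: splitting the block.* Put $m=\lceil\sqrt n\rceil$. If $x^n$ has fewer than $m$ letters outside $\mathcal X_0$, put $k=0$. Otherwise, let $i_1<\dots<i_m$ be the last $m$ positions of such letters, put $k=i_1-1$, and call $\omega=(i_j,x_{i_j})_{j\le m}$ the *seed*. There are $e^{O(\sqrt n\log n)}$ possible seeds.

Call $x^k$ the *head* and the remainder the *tail*. The tail contains at most $m$ letters outside $\mathcal X_0$.

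*Step 2: covering the head.* Call a nonempty $x^k$ regular if its type is within $n^{3/4}/k$ of $\mathcal P$. We apply Azuma's inequality and take a union bound over $k$. With probability tending to one, every prefix $X^k$ is regular, and the type $\tau'$ of every $(X^k,Y^k)$ satisfies
$$k\|\tau'_{XY}-\tau'_XW\|_1\le n^{3/4}.\tag{5}$$

Irregular heads are sent to a fixed word. For each regular type, choose a nearest $p\in\mathcal P$ and a channel $Q$ attaining $I_{\mathcal K}(p)$. Round the type followed by $Q$ to a joint type $\mu$. Covering gives a map $f$ on this type class, with at most $e^{kR+o(n)}$ values, such that $(x^k,f(x^k))$ always has type $\mu$.

*Step 3: using the seed.* For each seed $\omega$, draw an independent uniform permutation $s_\omega$ of its $k$ head positions. Reproduce a regular head by $u^k=s_\omega^{-1}f(s_\omega x^k)$.

Fix $(x^k,y^k)$ with $x^k$ regular. The law of $u^k$ is invariant under the permutations that fix $x^k$, so it is uniform on its conditional type class. A given joint type $\tau'$ of $(x^k,y^k,u^k)$ therefore has probability at most $e^{-kI_{\tau'}(Y;U|X)+O(\log n)}$.

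Call a seed with $i_1=k+1$ *bad* for $(x^k,y^k)$ if $kI_{\tau'}(Y;U|X)>n^{3/4}$. The probability that at least $n$ seeds are bad is at most
$$\big(e^{O(\sqrt n\log n)-n^{3/4}}\big)^n.$$
There are only $e^{O(n)}$ triples $(k,x^k,y^k)$. For large $n$, we can thus fix the permutations so that each triple has fewer than $n$ bad seeds.

Seeds exist only if $\mathcal X_0\ne\mathcal X$. In that case, put $\rho=\max_{x\notin\mathcal X_0}V(X_1=x)<1$. Given $(X^k,Y^k)$, a specified seed with $i_1=k+1$ prescribes $m$ future letters outside $\mathcal X_0$, so it has probability at most $\rho^m$. Summing over $k$, the actual seed is bad with probability at most $n^2\rho^m\to0$.

If the seed is not bad and (5) holds, Pinsker's inequality gives $k\|\tau'-\mu W\|_1=o(n)$. The counts of the head are then within $o(n)$ of $k\,(pQ)W$, and $pQ\in\mathcal K$.

*Step 4: covering the tail.* If $\mathcal X_0$ is empty, the tail has length at most $m$, and we use a fixed word. Otherwise, choose $p\in\Delta(\mathcal X_0)$ nearest to the type of the tail, and choose $(\nu_g,Q_g)$ attaining $J_{\mathcal K}(p)$.

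First cover the tail by label sequences $(g_i)$, using as joint type a rounding of the product of its type with $\nu$. This needs only $e^{o(n)}$ label sequences. Then, for each $g$, cover the subword labelled $g$ with a rounding of $Q_g$. Its counts are $(n-k)\nu_gp(x)+O(m)$. So the tail has at most $e^{(n-k)R+o(n)}$ reproductions, and its $(X,U)$ counts are within $o(n)$ of $(n-k)\sum_g\nu_g\,pQ_g$.

*Step 5: the Markov property on the tail.* Each $Q_g$ is rigid, and rounding preserves zeros. Hence $U_i=\phi_i(X_i)$ whenever $X_i$ is noisy, where the maps $\phi_i$ are determined by $k$, the type of the tail and the labels. Thus $(k,(\phi_i)_{i>k})$ belongs to a fixed list of size $e^{o(n)}$.

For a fixed member of this list and fixed $x,y,u$, the sum
$$\sum_{i>k}\mathbf 1\{X_i=x,\ \phi_i(x)=u\}\big(\mathbf 1\{Y_i=y\}-W(y|x)\big)$$
has bounded martingale increments under every admissible law. By Azuma's inequality and a union bound, all these sums are $o(n)$ with probability tending to one. For a letter $x$ that is not noisy, $\mathbf 1\{Y_i=y\}=W(y|x)$ whenever $X_i=x$. So the counts of the tail are within $o(n)$ of $(n-k)\mu'W$ for some $\mu'\in\mathcal K$.

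*Step 6: conclusion.* Seeds, split points and types contribute a factor $e^{o(n)}$, so the code has at most $e^{nR+o(n)}$ values. Since $\mathcal K$ is convex, Steps 3 and 5 give $\operatorname{def}(F_n)\to0$.

For oblivious laws, apply Step 2 to the whole block. This needs only the rate $\sup_{\mathcal P}I_{\mathcal K}$. Given $X^n$, the word $U^n$ is fixed and the $Y_i$ are independent, so Hoeffding's inequality gives the Markov property. ∎

**Remark 4.** The restriction to deterministic codes is essential. An encoder with an independent uniform seed taking $n^2$ values can apply Steps 2 and 3 to the whole block, and so attains the first term of (2).

## Appendix D: Proof of Theorem 2

For statement 1, under an oblivious law the term $\xi$ has mean zero. The laws $(pW)^n$ therefore give the lower bound $D_0(R)$ in both models.

For the upper bound, take $\mathcal K=\{\mu:E_\mu d\le D_\infty(R)\}$. Both terms of (2) are at most $R$, and $\xi$ has mean zero under each $\mu W$. The codes of Theorem 1 thus have limiting distortion at most $D_\infty(R)$. For oblivious laws, use $D_0(R)$ in the definition of $\mathcal K$.

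For statement 2, fix $p\in\Delta(\mathcal X_0)$ and let $\sigma_j\to\infty$. Choose codes $F_j$ of rate at most $R+1/j$ and distortion at most $D_{\sigma_j}(R)+1/j$. Under the law of Lemma 2,
$$E\,d(X,U)+\sigma_j\varepsilon(F_j)\le D_{\sigma_j}(R)+1/j.\tag{6}$$
The right side is bounded, so $\varepsilon(F_j)\to0$. Lemma 2 then gives $\liminf_jE\,d(X,U)\ge D^{\rm rig}_p(R)$, and hence $\liminf_jD_{\sigma_j}(R)\ge D^{\rm rig}_p(R)$. Together with statement 1, this proves the limit.

For statement 3, suppose that $D_\sigma(R)\le D^{\rm sh}_p(R)$, and use (6) with $\sigma_j=\sigma$. By (4), $I(X;U)\le R+1/j$, so $\liminf_jE\,d(X,U)\ge D^{\rm sh}_p(R)$. This forces $\varepsilon(F_j)\to0$. Lemma 2 now gives $D^{\rm rig}_p(R)\le D^{\rm sh}_p(R)$, a contradiction. ∎

## Appendix E: Proof of Theorem 3

Put $Z_i=X_i\oplus Y_i$ and $C_i=X_i\oplus U_i$. The distortion at position $i$ is $C_i+Z_i-2C_iZ_i$. Write $L_0=\log\frac1{1-\delta}$.

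**Strict inequality.** Here $d=q+(1-2q)\mathbf 1\{x\ne u\}$, and the fluctuation $(Z-q)(1-2C)$ is separating. For uniform $p$,
$$D^{\rm sh}_p(R)=q+(1-2q)\delta,\qquad D^{\rm rig}_p(R)=q+(1-2q)\frac{h(\delta)}{2\log2}.$$
The second value comes from mixing the identity map with constant maps. Since $h(\delta)>2\delta\log2$, statement 3 of Theorem 2 applies.

**Lower bound in (3).** For a law $\pi$ of $(X,U)$, put $e_x=\pi(C=1|X=x)$. With $\lambda=\log\frac{1-\delta}{\delta}$ and $\eta\in(0,\frac12)$, define
$$A(\pi)=\lambda\big(\pi(C=1)-\delta\big)+h(\delta)-H_\pi(X|U),\qquad B(\pi)=\log2-H_\pi(X),$$
$$S(\pi)=\sum_x\pi_X(x)\,e_x\mathbf 1\{e_x>1-\eta\},\qquad L(\pi)=\sum_{x:\,e_x\le1-\eta}\pi_X(x)\log\frac1{1-e_x}.$$
The function $A$ is the conditional divergence of $\pi_{X|U}$ from the binary symmetric channel of crossover $\delta$. Both $A$ and $B$ are continuous and nonnegative.

Fix $\kappa>\delta/R$ and $\gamma>0$. We claim that, for some $\eta$ and $K$ and all $\pi$,
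$$S\le\kappa B+KA,\qquad L\le L_0+\gamma+K(A+B).\tag{7}$$

Suppose the first inequality fails for all $\eta$ and $K$. Then there are $\eta_j\to0$ and laws $\pi_j$, which we may take to converge to some $\pi$, with $S(\pi_j)>\kappa B(\pi_j)+jA(\pi_j)$. It follows that $A(\pi)=0$, so both letters have positive probability under $\pi_X$. Since $S(\pi_j)>0$, some $e_x$ equals one in the limit. Together with $A(\pi)=0$, this makes $U$ constant, and so $B(\pi)=R$. But $S(\pi_j)\le\pi_j(C=1)\to\delta<\kappa R$, a contradiction.

Fix the resulting $\eta$. The function $A+B$ vanishes only when $U$ is uniform and $\pi_{X|U}$ has crossover $\delta$. At that point the bounded function $L$ is continuous and equals $L_0$. By compactness, the second inequality holds after enlarging $K$.

Let $q<\eta/2$, and take a code of rate at most $R+\zeta$. Apply Lemma 1 with uniform $p$ and the following couplings.

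- If $e_x\le1-\eta$, make the events $Z=1$ and $C=1$ disjoint.
- Otherwise, make $Z$ and $C$ independent.

The first coupling has mutual information
$$h(q)-(1-e_x)\,h\Big(\frac q{1-e_x}\Big)=q\log\frac1{1-e_x}+O(q^2).$$
Here and below, the implied constants do not depend on the code. The two relations in (4) give
$$EB=q\,EL+O(q^2),\qquad EA\le\lambda(EC-\delta)+\zeta .$$
Since $L$ is bounded, $EB=O(q)$. Then (7) yields $EB\le q(L_0+\gamma)+qK\,EA+O(q^2)$.

The expected distortion under this law is $EC+q-2q\,ES$. By (7), it is at least
$$\delta+q-\frac\zeta\lambda+\Big(\frac1\lambda-2qK-2\kappa Kq^2\Big)EA-2\kappa(L_0+\gamma)q^2-O(q^3).$$
The coefficient of $EA$ is positive for small $q$. Let $\zeta\to0$, then $q\to0$, and finally $\kappa\downarrow\delta/R$ and $\gamma\downarrow0$. This proves the lower bound.

**Upper bound in (3).** Fix $\beta,\gamma\in(0,1)$. For small $q$, put
$$L_\beta=\log\frac{1-\beta\delta}{1-\delta},\qquad \alpha=1-(1-\gamma)\frac{qL_\beta}{R},\qquad t=\lfloor\alpha n\rfloor,\qquad M=\lceil e^{nR+\sqrt n}\rceil .$$
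Define weights $w(c,z)$ by
$$w(0,0)=2(1-\delta),\quad w(1,0)=2\delta,\quad w(0,1)=2(1-\beta\delta),\quad w(1,1)=2\beta\delta .$$
Draw $M$ independent uniform binary codewords. Let $\mathcal L(x^t,z^t)$ be the list of codewords $u^n$ with $\prod_{i\le t}w(x_i\oplus u_i,z_i)\ge M$. With probability tending to one, the codebook has two properties.

1. Every $x^n$ differs from some codeword in exactly $\lfloor\delta t\rfloor$ of the first $t$ positions and $\lfloor\delta(n-t)\rfloor$ of the others. Indeed, one codeword does so with probability $e^{-nR-O(\log n)}$, and we take a union bound over $x^n$.
2. Every list has fewer than $n$ members. Indeed, the product has mean one, so a codeword is listed with probability at most $1/M$. The failure probability is at most $4^n/n!$.

Fix such a codebook and encode by property 1. Let $N_j=\sum_{i\le j}C_iZ_i$. The list $\mathcal L(X^t,Z^t)$ is known at time $t$. By Azuma's inequality, with probability tending to one uniformly over admissible laws,
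$$\Big|\sum_{i\le t}(Z_i-q)\Big|\le n^{3/4},\qquad\Big|\sum_{i>t}(X_i\oplus u_i)(Z_i-q)\Big|\le n^{3/4}\ \text{ for all }u^n\in\mathcal L(X^t,Z^t).$$
Work on this event. If $U^n$ is in the list, then
$$N_n\ge nq\delta(1-\alpha)-o(n).\tag{8}$$
If it is not, then
$$\log M>\sum_{i\le t}\log w(C_i,Z_i)=tR+qtL_\beta-\big(L_\beta+\log\tfrac1\beta\big)N_t+o(n).$$
Rearranging gives
$$N_n\ge N_t\ge nq\,\frac{L_\beta(\alpha-1+\gamma)}{L_\beta+\log(1/\beta)}-o(n).$$
Since $\alpha\to1$ as $q\to0$, this also implies (8) when $q$ is small.

In both cases (8) holds, and therefore
$$D(R,q)\le\delta+q-2(1-\gamma)\frac{\delta L_\beta}{R}q^2$$
for all sufficiently small $q$. Letting $\beta,\gamma\downarrow0$ completes the proof. ∎

## References

[1] W.-X. Lang, S. Yang, J. Zhang, and Z. Ma, "Nonlinear information theory: Characterizing distributional uncertainty in communication models with sublinear expectation," arXiv:2603.16700, 2026.

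[2] W.-X. Lang, S. Yang, J. Zhang, and Z. Ma, "Revisiting Shannon's source coding theorem with distributional uncertainty under the nonlinear expectation theory," arXiv:2608.16543, 2026.

[3] S. Peng, *Nonlinear Expectations and Stochastic Calculus under Uncertainty*. Springer, 2019.

[4] T. Berger, "Multiterminal source coding," in *The Information Theory Approach to Communications*. Springer, 1978.

[5] P. Cuff, H. Permuter, and T. Cover, "Coordination capacity," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[6] T. Berger, "The source coding game," *IEEE Trans. Inf. Theory*, vol. 17, 1971.

[7] H. Palaiyanur, C. Chang, and A. Sahai, "The source coding game with a cheating switcher," arXiv:0712.2870.

[8] F. Brandão, A. Harrow, J. Lee, and Y. Peres, "Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements," arXiv:1308.6702.

[9] C. T. Li, "A non-probabilistic game-theoretic information theory which subsumes probabilistic channel coding," arXiv:2604.10868, 2026.

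[10] R. Dobrushin and B. Tsybakov, "Information transmission with additional noise," *IRE Trans. Inf. Theory*, vol. 8, 1962.

[11] A. Budkuley, B. Dey, and V. Prabhakaran, "Coding for arbitrarily varying remote sources," arXiv:1704.07693; and, with S. Jaggi, "Arbitrarily varying remote sources," arXiv:1809.04464.

[12] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[13] D. Neuhoff and R. Gilbert, "Causal source codes," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[14] O. Shayevitz and M. Feder, "Optimal feedback communication via posterior matching," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[15] J. Massey and P. Massey, "Conservation of mutual and directed information," in *Proc. IEEE ISIT*, 2005.

[16] O. Gossner, P. Hernández, and A. Neyman, "Optimal use of communication resources," *Econometrica*, vol. 74, 2006.

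[17] R. Ahlswede, "Elimination of correlation in random codes for arbitrarily varying channels," *Z. Wahrsch. Verw. Gebiete*, vol. 44, 1978.

[18] D. Zuckerman, "Simulating BPP using a general weak random source," *Algorithmica*, vol. 16, 1996.

[19] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press, 2011.
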